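# The Price of Stability in Spectral Methods for Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods learn a latent variable model with $n$ features and $k$ hidden states by jointly diagonalizing $n$ noisy symmetric $k\times k$ matrices. We determine, up to logarithmic factors, how accurate such a method can be if its output must depend continuously on the data. Without this requirement, an error of twice the noise is attainable. We show that every continuous method amplifies the noise by at least $\sqrt{(k-1)/8}$ in the worst case. We then construct a continuous map that sends every tuple of symmetric matrices to a commuting tuple, at most $O(\sqrt k\log^2k)$ times farther away than the nearest one. The bound needs no eigenvalue gap, holds at every noise level and does not depend on $n$. At the cost of one more logarithm, such a map can be evaluated in deterministic polynomial time. The main tool is an inequality of isoperimetric type for tight frames.

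## 1 Introduction

The method of moments reduces the learning of many latent variable models to one algebraic task (Anandkumar et al., 2014). After whitening, the slices of the third moment commute, and their joint eigenvalues are the unknown parameters. Slices estimated from a sample do not commute, so a learning algorithm has to assign joint eigenvalues to matrices that have none.

Ruffini, Casanellas and Gavaldà (2016) asked that this be done by a method that is deterministic, accurate and *stable*, meaning that a small change in the data causes a small change in the output. They tested stability by adding documents to a corpus one at a time. Their algorithm, SVTD, diagonalizes a single slice, and its error bound depends on the smallest eigenvalue gap of that slice. They left the removal of this dependence open. He and Kressner (2024) later proved a gap-free bound for diagonalizing a random combination of the slices. Neither method is continuous in its input.

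For two matrices there is a classical solution. The eigenvalues of $H_1+\mathrm iH_2$ are continuous, and by a theorem of Sun (1996) they amplify the noise by at most $\sqrt k$. This construction relies on complex numbers and does not extend to three matrices, whereas a topic model has one matrix for each word.

We show that $\sqrt k$ is the right order for any number of matrices. Our results are these:

- Every continuous estimator amplifies the noise by at least $\sqrt{(k-1)/8}$, whatever its running time (Theorem 3.1).
- A canonical iteration converges, from any tuple, to a commuting tuple that is nearest up to a factor $O(\sqrt k\log^2k)$. The limit is Hölder continuous and keeps the orthogonal symmetries of the input (Theorem 4.1). This gives a stable, gap-free estimator of topics (Theorem 5.1).
- A continuous map with factor $O(\sqrt k\log^3k)$ can be evaluated in deterministic polynomial time (Theorem 6.1).

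Section 2 states the problem and Section 3 gives the lower bound. Section 4 presents the core algorithm, Section 5 its perturbation analysis and Section 6 the polynomial-time version. Section 7 lists what remains open. The longer proofs are in the appendix.

Throughout, $k\ge2$, logarithms are in base 2, a prime denotes transposition, and $C$ is an absolute constant that may change from line to line.

## 2 The Single Topic Model

A document picks topic $j\in\{1,\dots,k\}$ with probability $\omega_j>0$, and then draws its words independently from a distribution $\mu_j\in\mathbb R^n$. Let $M=[\mu_1|\dots|\mu_k]$ have rank $k$, and put
$$M_2=\sum_j\omega_j\,\mu_j\otimes\mu_j,\qquad M_3=\sum_j\omega_j\,\mu_j\otimes\mu_j\otimes\mu_j .$$
Write $M_2=EE'$ with $E\in\mathbb R^{n\times k}$. If $E^\star$ is the pseudoinverse of $E$ and $M_{3,i}$ is the $i$-th slice of $M_3$, there is one orthogonal matrix $O$ such that
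$$E^\star M_{3,i}(E^\star)'=O\,\mathrm{diag}(\mu_{i,1},\dots,\mu_{i,k})\,O',\qquad i=1,\dots,n. \tag{1}$$

Let $\mathcal S$ be the space of $n$-tuples $H=(H_1,\dots,H_n)$ of real symmetric $k\times k$ matrices, with $\|H\|^2=\sum_i\|H_i\|_F^2$. Let $\mathcal C\subset\mathcal S$ be the closed set of commuting tuples, and let $\epsilon(H)$ be the distance from $H$ to $\mathcal C$.

Each $D\in\mathcal C$ has the form of the right side of (1). Its *joint spectrum* $\mathrm{sp}(D)$ is the unordered list $\{\mu_1,\dots,\mu_k\}$ of points of $\mathbb R^n$. We compare two lists by
$$d(\mu,\nu)^2=\min_\pi\sum_j|\mu_j-\nu_{\pi(j)}|^2,$$
where $\pi$ ranges over permutations. For commuting tuples with eigenbases $(o_j)$ and $(\tilde o_l)$ we have $\|D-\tilde D\|^2=\sum_{j,l}(o_j'\tilde o_l)^2|\mu_j-\tilde\mu_l|^2$. The coefficients form a doubly stochastic matrix, so Birkhoff's theorem gives the inequality of Hoffman and Wielandt (1953) for tuples:
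$$d(\mathrm{sp}(D),\mathrm{sp}(\tilde D))\le\|D-\tilde D\|. \tag{2}$$

**Definition 2.1.** An *estimator* is a map $F$ from $\mathcal S$ to unordered lists of $k$ points of $\mathbb R^n$. It has *amplification* $A$ if
$$d(F(H),\mathrm{sp}(D))\le A\,\|H-D\|\qquad\text{for all }H\in\mathcal S,\ D\in\mathcal C.$$
It is *stable* if it is continuous.

If $\mathcal R:\mathcal S\to\mathcal C$ satisfies $\|\mathcal R(H)-H\|\le A\,\epsilon(H)$, then $\mathrm{sp}\circ\mathcal R$ has amplification $A+1$ by (2). In particular, choosing a nearest commuting tuple gives amplification 2.

**Remark 2.1 (On ties).** Let $H_1=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $H_2=t\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The nearest commuting tuple has joint spectrum $\{\pm(1,0)\}$ for $0\le t<1$ and $\{\pm(0,t)\}$ for $t>1$. SVTD, which selects the slice with the largest gap, makes the same jump at $t=1$.

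## 3 A Lower Bound for Stable Methods

The jumps cannot all be removed at a constant cost.

**Theorem 3.1.** *For $n\ge2$, every stable estimator has amplification at least $\sqrt{(k-1)/8}$.*

The proof builds a ball of nearly commuting pairs whose boundary consists of commuting pairs. A degree argument forces the estimator to place all $k$ points at the origin somewhere in the ball. For $n=2$, the theorem shows that no continuous estimator improves on Sun's bound by more than a constant.

**Remark 3.1 (On topic matrices).** Let $n\ge\max(k,3)$. The theorem still holds if accuracy is required only when $\mathrm{sp}(D)$ consists of linearly independent probability vectors. By density, the requirement extends to all lists of probability vectors. One then places a small copy of the planar example at the center of the simplex, and projects the output orthogonally onto its plane.

## 4 The Core Algorithm

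Orthonormal bases cannot be averaged, so we work with tight frames, which can. In quantum information these are the rank-one generalized measurements. For $X\in\mathcal S$ and $u,v\in\mathbb R^k$, we write $u'Xv$ for the vector $(u'X_iv)_i\in\mathbb R^n$. For $y\in\mathbb R^n$ we put
$$Q_X(y)=\sum_i(X_i-y_iI)^2,$$
the matrix that defines the quadratic pseudospectrum (Cerjan, Loring and Vides, 2023).

**Definition 4.1 (Frames).** A *frame* is a list of nonzero vectors $v_1,\dots,v_N\in\mathbb R^k$ with $\sum_av_av_a'=I$. Given *labels* $y_1,\dots,y_N\in\mathbb R^n$, its *cost* for $X$ is
$$\sum_av_a'Q_X(y_a)v_a=\sum_i\|VX_i-Y_iV\|_F^2, \tag{3}$$
where $V$ has rows $v_a'$ and $Y_i$ is the diagonal matrix of the $i$-th coordinates of the labels. The *operator* of the frame acts on symmetric matrices, and slice by slice on tuples, by
$$\Psi(A)=\sum_a\frac{v_a'Av_a}{|v_a|^2}\,v_av_a' .$$
We denote by $\mathcal K$ the set of all such operators.

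Each $\Psi\in\mathcal K$ is self-adjoint, and $0\preceq\Psi\preceq I$ by the Cauchy–Schwarz inequality. The frame condition is equivalent to $\Psi(I)=I$. Hence $\mathcal K$ is convex and compact. By Carathéodory's theorem, each of its elements comes from a frame with $N\le k^4$.

Since $V'V=I$, the square root of (3) is 1-Lipschitz in $X$. The *best labels* of a frame are $y_a=v_a'Xv_a/|v_a|^2$, and they give the cost
$$\varphi(X,\Psi)=\langle X,(I-\Psi)X\rangle .$$
Put $\Phi(X)=\min_{\Psi\in\mathcal K}\varphi(X,\Psi)$. Using the eigenbasis of a nearest commuting tuple gives $\Phi(X)\le\epsilon(X)^2$. If $\Phi(X)=0$, then $X$ has a spanning set of joint eigenvectors, so $X\in\mathcal C$.

The function $\Gamma(X)=\max_{\Psi\in\mathcal K}\langle X,\Psi X\rangle=\|X\|^2-\Phi(X)$ is convex, so the minimizer in the following algorithm is unique.

> **Algorithm 1** (Stable joint diagonalization)
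>
> **Require:** $H\in\mathcal S$.
> 1. Set $H^0=H$.
> 2. For $t=0,1,\dots$, let $X^t$ minimize $\|H^t-X\|^2+\Gamma(X)$, and set $H^{t+1}=2(H^t-X^t)$.
> 3. **Return** $\mathcal R(H)=\lim_tH^t$ and its joint spectrum.

Let $C_0$ be a sufficiently large absolute constant, and let $\kappa$ and $\gamma$ be the largest powers of 2 such that
$$\kappa\le\frac1{C_0\sqrt k\,\log^2k},\qquad \gamma\le k^{-C_0}.$$

**Theorem 4.1.** *For every $H\in\mathcal S$, the limit $\mathcal R(H)$ exists, lies in $\mathcal C$ and satisfies*
$$\|\mathcal R(H)-H\|\le\frac3\kappa\,\epsilon(H).$$
*If $\|H-\tilde H\|=\delta$ and $\beta=\kappa^2/8$, then*
$$\|\mathcal R(H)-\mathcal R(\tilde H)\|\le\frac{13}\kappa\,\delta^\beta\,(\epsilon(H)+\delta)^{1-\beta}.$$
*The map $\mathcal R$ commutes with simultaneous orthogonal conjugation of the slices and with orthogonal changes of coordinates in $\mathbb R^n$. In particular, $\mathrm{sp}\circ\mathcal R$ is a stable estimator with amplification $O(\sqrt k\log^2k)$.*

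The proof rests on one inequality. For a finite set $\mathcal Y\subset\mathbb R^n$, let $\Phi_{\mathcal Y}(X)\ge\Phi(X)$ be the least cost of a frame with labels in $\mathcal Y$. Grouping the vectors by label gives a strictly feasible semidefinite program, so
$$\Phi_{\mathcal Y}(X)=\min_{F_y\succeq0,\ \sum_y F_y=I}\ \sum_{y\in\mathcal Y}\mathrm{tr}(F_yQ_X(y))=\max\{\mathrm{tr}\,Z:\ Z\preceq Q_X(y)\text{ for all }y\in\mathcal Y\}. \tag{4}$$

**Lemma 4.1 (Isoperimetric inequality for frames).** *Take $X\in\mathcal S$ and a frame of $N\le k^4$ vectors, with operator $\Psi$ and best labels $y_a$. Let $\mathcal Y=\{(9y_a+y_b)/10:1\le a,b\le N\}$. Then*
$$\|X-\Psi X\|\ge\kappa\sqrt{\varphi(X,\Psi)}\qquad\text{or}\qquad\Phi_{\mathcal Y}(X)\le(1-\gamma)\,\varphi(X,\Psi).$$
*In particular, $\|X-\Psi X\|^2\ge\kappa^2\,\Phi(X)$ for every $\Psi\in\mathcal K$ that attains $\Phi(X)$.*

*Proof of Theorem 4.1.* We use the potential
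$$\Phi_1(H)=\min_{\Psi\in\mathcal K}\langle H,B_\Psi H\rangle,\qquad B_\Psi=(I-\Psi)(I+\Psi)^{-1}.$$
We have $0\preceq B_\Psi\preceq I$ and $\Phi/2\le\Phi_1\le\Phi$.

Let $X$ minimize $\|H-X\|^2+\Gamma(X)$. The subgradients of $\Gamma$ at $X$ are the tuples $2\Psi X$ with $\Psi$ attaining $\Phi(X)$. Therefore $H=X+\Psi X$ for one such $\Psi$.

This $\Psi$ also attains $\Phi_1(H)$. Indeed, for any $\tilde\Psi\in\mathcal K$,
$$\tfrac12\langle H,(I-B_{\tilde\Psi})H\rangle=\min_{U\in\mathcal S}\big(\|H-U\|^2+\langle U,\tilde\Psi U\rangle\big)\le\|H-X\|^2+\Gamma(X),$$
with equality for $\tilde\Psi=\Psi$.

Put $W=X-\Psi X=B_\Psi H$. One step of the algorithm sends $H$ to $H-W$, and
$$\Phi_1(H-W)\le\langle H-W,B_\Psi(H-W)\rangle\le\Phi_1(H)-\|W\|^2 .$$
Moreover $\Phi_1(H)=\langle X,(I-\Psi^2)X\rangle\le2\Phi(X)$. So Lemma 4.1 gives $\|W\|^2\ge\kappa^2\Phi_1(H)/2$.

We now follow the argument of Polyak (1963). Let $f_t=\Phi_1(H^t)$. The last two inequalities give
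$$f_{t+1}\le(1-\kappa^2/2)f_t,\qquad\|H^{t+1}-H^t\|\le\frac{2\sqrt2}\kappa\big(\sqrt{f_t}-\sqrt{f_{t+1}}\big).$$
The iterates therefore converge to a zero of $\Phi$, and
$$\|\mathcal R(H)-H^t\|\le\frac3\kappa\,2^{-\kappa^2t/4}\,\epsilon(H). \tag{5}$$
The case $t=0$ is the first claim.

The map $H\mapsto X$ is the proximal map of a convex function, so $H\mapsto H-X$ is 1-Lipschitz (Moreau, 1965). Each step is thus 2-Lipschitz. With $\bar\epsilon=\epsilon(H)+\delta$, inequality (5) gives
$$\|\mathcal R(H)-\mathcal R(\tilde H)\|\le2^t\delta+\frac6\kappa\,2^{-\kappa^2t/4}\,\bar\epsilon .$$
Taking $t=\lfloor\frac12\log(\bar\epsilon/\delta)\rfloor$ proves the second claim. Finally, $\Gamma$ and the norm are invariant under both orthogonal actions, so each step commutes with them. ∎

**Remark 4.1 (On the meaning of Lemma 4.1).** Join the labels $y_a$ and $y_b$ by a spring of stiffness $(v_a'v_b)^2$. The cost equals $\|X-\Psi X\|^2$ plus the energy of this network, and $X-\Psi X$ determines the net forces on its nodes. A long straight chain has large energy and small forces, but a frame of that shape can be improved. A network that bends in two dimensions has its energy bounded by the square of the total force, just as area is bounded by the square of perimeter. We obtain this second fact from an inequality of Serre (2018).

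**Remark 4.2 (Alternative algorithms).** He and Kressner (2024) bound the off-diagonal error of their randomized method by $O(nk^{3.5})\,\epsilon(H)$ with constant probability. Sutton (2023) gives a deterministic method for two matrices. Both are much faster than ours, and neither aims at continuity.

For two Hermitian matrices, Needham and Shonkwiler (2024) obtain a continuous retraction from the gradient flow of the squared commutator norm. They bound its length by a Łojasiewicz inequality, as we do, but in terms of the commutator and with an unspecified constant.

For general $n$, the extension theorem for Almgren's multiple-valued maps (De Lellis and Spadaro, 2011), applied to (2), gives a Lipschitz estimator with a constant depending on $n$ and $k$. It provides neither a commuting tuple nor an algorithm.

## 5 Perturbation Analysis

Let $\tilde M_2$ and $\tilde M_3$ be symmetric estimates of the moments. Let the diagonal matrix $\tilde S_k$ contain the $k$ largest eigenvalues of $\tilde M_2$, and let $\tilde U_k$ contain corresponding orthonormal eigenvectors. Define
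$$\tilde E^\star=\tilde S_k^{-1/2}\tilde U_k',\qquad\tilde H_i=\tilde E^\star\tilde M_{3,i}(\tilde E^\star)',\qquad\{\tilde\mu_1,\dots,\tilde\mu_k\}=\mathrm{sp}(\mathcal R(\tilde H)).$$

**Theorem 5.1.** *Let $\sigma$ be the $k$-th largest eigenvalue of $M_2$. Suppose that $\|\tilde M_2-M_2\|_F$ and $\|\tilde M_3-M_3\|_F$ are at most $\epsilon$, where $\epsilon<\sigma/2$. Then the estimated topics depend continuously on $(\tilde M_2,\tilde M_3)$, and*
$$d(\tilde\mu,\mu)\le C\sqrt k\,\log^2k\;\frac\epsilon\sigma .$$

The bound of Ruffini et al. (2016, Theorem 5.1) involves the separation $\alpha_r$ of one feature and the gap $\alpha_{M_2}$ between squared singular values of $M_2$. Neither appears here.

## 6 A Polynomial-Time Algorithm

We do not know how to optimize over $\mathcal K$ efficiently, so Algorithm 1 is not known to run in polynomial time. Lemma 4.1 lets us replace that optimization by the program (4).

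**Theorem 6.1.** *There is a continuous map $\mathcal R^*:\mathcal S\to\mathcal C$ with*
$$\|\mathcal R^*(H)-H\|\le C\sqrt k\,\log^3k\;\epsilon(H).$$
*A deterministic algorithm, given a rational $H$ and $\delta\in(0,1)$, computes $\mathcal R^*(H)$ and its joint spectrum to accuracy $\delta$. Its running time is polynomial in $n$, $k$, the bit size of $H$ and $\log(1/\delta)$.*

We first need good labels to start from. They need not depend continuously on the input.

**Lemma 6.1.** *Given a rational $X$ and $\delta>0$, one can compute in deterministic polynomial time a set $\mathcal Y_0$ of at most $k^2+1$ labels with $\sqrt{\Phi_{\mathcal Y_0}(X)}\le L\,\epsilon(X)+\delta$, where $L=C\log k$.*

Continuity comes from making all discontinuous choices at the vertices of a triangulation of the input space, and interpolating between them. Let $\Xi=[-1,1]^p$, with $p=nk(k+1)/2$, be the set of tuples with entries in $[-1,1]$. Let $\mathcal T_t$ be the triangulation of $\Xi$ cut out by the hyperplanes $x_i\in h_t\mathbb Z$ and $x_i-x_j\in h_t\mathbb Z$ (Freudenthal, 1942). The meshes $1=h_0>h_1>\cdots$ are powers of 2, so each triangulation refines the previous one. Put
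$$\theta=\frac{\gamma\kappa^2}{64},\qquad r_t=\frac{4nk}\kappa(1-\theta)^t,\qquad\lambda_t=\frac{\kappa r_t}4 .$$
The algorithm defines maps $X_t:\Xi\to\mathcal S$ and $\Psi_t:\Xi\to\mathcal K$ that are affine on each simplex of $\mathcal T_t$. The meshes and working precisions are specified in Appendix D.

> **Algorithm 2** (Polynomial-time version)
>
> Let $X_0$ be the identity map and $\Psi_0$ the operator of the standard basis. For $t=0,1,\dots$, do the following at each vertex $G$ of $\mathcal T_{t+1}$.
> 1. Put $X=X_t(G)$, $\Psi=\Psi_t(G)$, $W=X-\Psi X$ and $\ell=\max(0,\|W\|-\lambda_t)$.
> 2. Set $X_{t+1}(G)=X-\ell\,W/\|W\|$, with the step rounded to a dyadic grid. If $\ell=0$, set $X_{t+1}(G)=X$ exactly.
> 3. Mix the stored frames to obtain a frame for $\Psi$, and reduce it to at most $k^4$ vectors. Form the set $\mathcal Y$ of Lemma 4.1 for $X$.
> 4. Compute the set $\mathcal Y_0$ of Lemma 6.1 for $X_{t+1}(G)$.
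> 5. Solve (4) for $X_{t+1}(G)$ with labels $\mathcal Y\cup\mathcal Y_0$. Store the resulting frame, and let $\Psi_{t+1}(G)$ be its operator.
>
> Extend $X_{t+1}$ and $\Psi_{t+1}$ affinely. **Return** $\mathcal R^*(H)=\lim_tX_t(H)$.

**Remark 6.1 (Complexity analysis).** The triangulations are never built. The simplices that contain a given input are nested, so only $p+1$ vertices are visited in each round. The resulting polynomial has a large degree. The theorem shows that efficiency is compatible with the optimal exponent, and we do not propose it as a practical method.

## 7 Conclusion and Future Work

For every $n\ge2$, the best amplification of a stable estimator lies between $\sqrt{(k-1)/8}$ and $C\sqrt k\log^2k$. Continuity thus has a polynomial price, while determinism and polynomial running time add at most logarithmic factors to it.

Three questions remain. First, we do not know whether the logarithms are necessary. Second, the Hölder exponent of $\mathcal R$ is of order $1/(k\log^4k)$, close to the exponent $1/k$ of the eigenvalues of $H_1+\mathrm iH_2$, and we have no Lipschitz retraction with a constant near $\sqrt k$. Third, Theorem 3.1 concerns worst-case perturbations of the whitened slices. It does not show that the factor $\sqrt k$ is needed in Theorem 5.1, or under random sampling noise.

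# Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Padding the input with zero matrices and projecting the output reduces the problem to $n=2$. We identify $\mathbb R^2$ with $\mathbb C$, and a pair with the matrix $H_1+\mathrm iH_2$. This preserves the Frobenius norm.

**The family.** Let $\rho=1/\sqrt k$. For $\zeta$ in the closed unit ball of $\mathbb C^k$, put $z=(\zeta,\sqrt{1-|\zeta|^2})$ and $Z=\mathrm{diag}(z)$. Define $u\in\mathbb R^{k+1}$ by
$$u_j=z_{k+1}(\rho-|z_j|)_+\quad(j\le k),\qquad u_{k+1}=(\rho-z_{k+1})_+ .$$
If $z_{k+1}<\rho$, then $u_{k+1}>0$. Otherwise $z_{k+1}>0$, and $|z|=1$ forces $|z_j|<\rho$ for some $j\le k$. So $u\ne0$. The unit vector $v=u/|u|$ is continuous in $\zeta$, nonnegative, and supported on indices with $|z_j|<\rho$.

Let $w_j=(v+e_j)/|v+e_j|$. The reflection $S_j=I-2w_jw_j'$ sends $e_j$ to $-v$. Deleting its $j$-th column leaves a matrix $U_j$ whose columns are an orthonormal basis of $v^\perp$. Define
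$$H(\zeta)=U_{k+1}'ZU_{k+1}.$$
This pair is continuous in $\zeta$, and it equals $\mathrm{diag}(\zeta)$ when $|\zeta|=1$.

**Each pair is nearly commuting.** Take $j$ in the support of $v$. Then $|Zw_j|\le\rho$, so
$$\|S_jZS_j-Z\|_F^2=4\|Zw_jw_j'-w_jw_j'Z\|_F^2=8\big(|Zw_j|^2-|w_j'Zw_j|^2\big)\le8\rho^2 .$$
The pair $H(\zeta)$ is orthogonally conjugate to $U_j'ZU_j$, which is $S_jZS_j$ without row and column $j$. Hence it lies within $\sqrt{8/k}$ of a commuting pair with joint spectrum $\{z_l\}_{l\ne j}$. This spectrum is at distance at least $\sqrt{1-1/k}$ from $\{0,\dots,0\}$.

**The degree argument.** Let $F$ be stable with finite amplification $A$. Then $F$ is exact on $\mathcal C$. Let $g(\zeta)\in\mathbb C^k$ list the elementary symmetric functions of the $k$ numbers in $F(H(\zeta))$.

The map $g$ is continuous. On the unit sphere it agrees with the elementary symmetric map of $\zeta$, which is holomorphic, vanishes only at the origin and has degree $k!\ne0$ there. So $g$ vanishes at some $\zeta$ in the ball. At that point $F(H(\zeta))=\{0,\dots,0\}$, and therefore $\sqrt{1-1/k}\le A\sqrt{8/k}$. ∎

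## B Proofs for Section 4

We use two published results.

**Theorem B.1** (Serre, 2018, Theorem 2.3, with $d=2$). *If $T$ is a smooth, compactly supported field of positive semidefinite symmetric $2\times2$ matrices on $\mathbb R^2$, with row-wise divergence $\mathrm{Div}\,T$, then*
$$\int\det T\le\frac1{4\pi}\Big(\int|\mathrm{Div}\,T|\Big)^2 .$$

**Theorem B.2** (Charikar et al., 1998, combined with Johnson and Lindenstrauss, 1984). *Given $N\ge2$ points of a Euclidean space and $\tau>0$, there is a random partition of them into sets of diameter at most $\tau$ that separates any two points $x,y$ with probability at most $C\sqrt{\log N}\,|x-y|/\tau$.*

For points $y_1,\dots,y_N\in\mathbb R^n$, put $d_{ab}=|y_a-y_b|$ and
$$r_{abc}=\max(d_{ac},d_{bc}),\qquad\Delta_{abc}=|(y_a-y_c)\wedge(y_b-y_c)| .$$
Thus $\Delta_{abc}$ is twice the area of the triangle. The ratio $\Delta_{abc}/r_{abc}$, read as 0 when $r_{abc}=0$, is comparable to its width.

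### B.1 Triangles in a spring network

**Lemma B.1.** *Let $P$ be a symmetric $N\times N$ matrix with $\|P\|_F^2=k$, and define*
$$\mathcal E=\sum_{a,b}P_{ab}^2d_{ab}^2,\qquad w_c=\sum_aP_{ac}^2(y_a-y_c),\qquad\Theta_{ab}=\sum_c|P_{ac}P_{bc}|\,\frac{\Delta_{abc}}{r_{abc}} .$$
*For every integer $J\ge1$,*
$$\|\Theta\|_F\le CJ\sum_c|w_c|+C\,2^{-J}(k+\mathcal E).$$

*Proof.* **Reduction to the plane.** Apply a $2\times n$ standard Gaussian matrix $\Pi$ to the points. For a nondegenerate triangle, the ratio $\Delta/r$ is multiplied by at least the smallest singular value of $\Pi$ on the plane of the triangle. The mean of that singular value is a positive absolute constant.

So $\Theta\le C\,\mathbb E\,\Theta^\Pi$ entrywise, where $\Theta^\Pi$ is computed from the projected points. Hence $\|\Theta\|_F\le C\,\mathbb E\|\Theta^\Pi\|_F$. Since $\mathbb E|\Pi w_c|\le\sqrt2|w_c|$ and $\mathbb E\,\mathcal E^\Pi=2\mathcal E$, it suffices to treat $n=2$.

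**Extreme scales.** We use $\|AB\|_F\le\|A\|_F\|B\|_F$ throughout. Triples with $r_{abc}\le2^{-J}$ have $\Delta/r\le2^{-J}$, so their contribution to $\Theta$ has norm at most $2^{-J}k$. Triples with $r_{abc}>2^J$ have $\Delta/r\le2^{-J}d_{ac}d_{bc}$, so theirs has norm at most $2^{-J}\mathcal E$.

The other triples fall into $2J$ classes $\tau/2<r_{abc}\le\tau$. Let $\Theta^\tau$ be the contribution of one class. It remains to show that $\|\Theta^\tau\|_F\le C\sum_c|w_c|$.

**One scale.** Write $e_{ac}=y_a-y_c$, and tile the plane by half-open squares $q$ of side $\tau$. Put
$$T_q=\sum_{c:\,y_c\in q}\ \sum_{a:\,d_{ac}\le\tau}P_{ac}^2\,e_{ac}e_{ac}',\qquad K^q_{ab}=\sum_{c:\,y_c\in q,\ r_{abc}\le\tau}|P_{ac}P_{bc}|\,\Delta_{abc}.$$
In an orthonormal eigenbasis of $T_q$, apply $|e\wedge f|\le|e_1||f_2|+|e_2||f_1|$. This bounds $K^q$ entrywise by a sum of two matrix products. The squared Frobenius norms of the factors are the two eigenvalues of $T_q$, so $\|K^q\|_F\le2\sqrt{\det T_q}$.

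For fixed $a,b$, at most nine squares have $K^q_{ab}\ne0$. Since $\Theta^\tau\le(2/\tau)\sum_qK^q$ entrywise,
$$\|\Theta^\tau\|_F^2\le144\,\tau^{-2}\sum_q\det T_q. \tag{6}$$

Take a smooth, compactly supported $\chi\ge0$ of integral 1, with $\chi\ge1/(C\tau^2)$ on the disc of radius $3\tau$ about the origin. Define
$$T(x)=\sum_{a,c}P_{ac}^2\,e_{ac}e_{ac}'\int_0^1\chi(x-y_c-te_{ac})\,dt .$$
For $x\in q$ we have $T(x)\succeq T_q/(C\tau^2)$. The determinant is monotone on positive semidefinite matrices, so $\tau^{-2}\sum_q\det T_q\le C\int\det T$. On the other hand,
$$\mathrm{Div}\,T(x)=\sum_{a,c}P_{ac}^2\,e_{ac}\big(\chi(x-y_c)-\chi(x-y_a)\big)=2\sum_cw_c\,\chi(x-y_c).$$
Theorem B.1 gives $\int\det T\le(\sum_c|w_c|)^2$. Together with (6), this completes the proof. ∎

### B.2 Proof of Lemma 4.1

The claim is trivial when the cost is zero, so we rescale to $\varphi(X,\Psi)=1$. Assume $\Phi_{\mathcal Y}(X)>1-\gamma$ and put $W=X-\Psi X$. We must show that $\|W\|\ge\kappa$.

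**Step 1: the energy as a sum over triangles.** The matrix $P=VV'$ is an orthogonal projector of rank $k$, with entries $P_{ab}=v_a'v_b$. Let $\mathcal E$, $w_c$ and $\Theta$ be as in Lemma B.1.

Since $\Psi X_i=V'Y_iV$, we have the orthogonal decomposition
$$VX_i-Y_iV=VW_i-(I-P)Y_iV .$$
Also $\mathcal E=\sum_i\|Y_iP-PY_i\|_F^2=2\sum_i\|(I-P)Y_iP\|_F^2$. Therefore
$$1=\|W\|^2+\mathcal E/2. \tag{7}$$
In particular $\mathcal E\le2$, so $|P_{ac}|d_{ac}\le1$ and $|P_{ac}P_{bc}|\,r_{abc}\le1$.

Because the labels are the best ones, $w_c=-v_c'Wv_c$. The Cauchy–Schwarz inequality then gives
$$\sum_c|w_c|\le\sqrt k\,\|W\|. \tag{8}$$

Define vectors $R_{ab}=v_a'Xv_b-\frac12(y_a+y_b)P_{ab}\in\mathbb R^n$. Then $R_{ab}=R_{ba}$ and $R_{aa}=0$. Their $i$-th coordinates form the matrix $VW_iV'+R^0_i$, where
$$R_i^0=PY_iP-\tfrac12(Y_iP+PY_i)=-\tfrac12\big((I-P)Y_iP+PY_i(I-P)\big).$$
The matrices $VW_iV'$ and $R_i^0$ are orthogonal, and $\|R^0\|^2=\mathcal E/4$. So $\sum_{a,b}|R_{ab}|^2\le1$ by (7). Expanding $\langle R,R^0\rangle$ with $P^2=P$ gives
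$$\frac{\mathcal E}4=\sum_{a,b,c}t_{abc},\qquad t_{abc}=P_{ac}P_{bc}\;R_{ab}\cdot\Big(y_c-\frac{y_a+y_b}2\Big). \tag{9}$$

**Step 2: consequences of near-optimality.** Let $Z$ attain the maximum in (4), and put $S(y)=Q_X(y)-Z$. Then $S(y)\succeq0$ on $\mathcal Y$, which contains every $y_a$. Let $\xi_{ab}=v_a'S(y_a)v_b$. The numbers $\xi_{aa}$ are nonnegative, and their sum is $1-\mathrm{tr}\,Z<\gamma$.

Expanding $S(y)-S(y_a)$ gives, for every $y\in\mathbb R^n$,
$$v_a'S(y)v_b=\xi_{ab}+(y-y_a)\cdot(y-y_b)\,P_{ab}-2(y-y_a)\cdot R_{ab}. \tag{10}$$
The diagonal case yields $v_b'S(y_a)v_b\le\gamma+d_{ab}^2$. The case $y=y_b$ yields $2(y_b-y_a)\cdot R_{ab}=\xi_{ab}-\xi_{ba}$. By the Cauchy–Schwarz inequality for the form $S(y_a)$,
$$|\xi_{ab}|\le\gamma+\sqrt\gamma\,d_{ab},\qquad|(y_a-y_b)\cdot R_{ab}|\le\gamma+\sqrt\gamma\,d_{ab}. \tag{11}$$

**Step 3: splitting the triangles.** Let $J\ge1$ be an integer, to be chosen below. Put $\eta=10^{-3}/\sqrt{2J+2}$ and $\Lambda=C\sqrt{\log k}$.

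Apply Theorem B.2 to the labels, independently for each $\tau=2^j$ with $-J\le j\le J$. Let $\mathcal P_j$ be the common refinement of the partitions at levels $j,\dots,J$, viewed as a partition of the indices. Its cells have diameter at most $2^j$, and it separates $a$ from $b$ with probability at most $2\Lambda d_{ab}2^{-j}$. Add the partition into singletons as a last level. This gives $2J+2$ nested partitions.

Call a cell $B$ *far from* $c$ if the diameter of its labels is at most $\eta\min_{a\in B}d_{ac}$. Singletons are always far, so the maximal cells far from $c$ form a partition $\mathcal B_c$.

Split the sum (9) as $\Sigma_1+\Sigma_2$, where $\Sigma_1$ contains the triples with $a$ and $b$ in the same cell of $\mathcal B_c$.

**Step 4: triangles with a short side.** Fix $c$, a cell $B\in\mathcal B_c$ and the label $z$ of one of its members. Put $y=(9z+y_c)/10\in\mathcal Y$. For $a\in B$,
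$$y-y_a=\tfrac1{10}(y_c-y_a)+\tfrac9{10}(z-y_a),\qquad|z-y_a|\le\eta\,d_{ac}.$$
By symmetry in $a$ and $b$,
$$\sum_{a,b\in B}t_{abc}=\sum_{a,b\in B}P_{ac}P_{bc}\,R_{ab}\cdot(y_c-y_a).$$
Evaluate the form $S(y)\succeq0$ at the vector $\sum_{a\in B}P_{ac}v_a$. Using (10), (11) and $P\preceq I$, we obtain
$$\frac15\sum_{a,b\in B}t_{abc}\le\Big(\frac1{10}+\eta\Big)^2\sum_{a\in B}P_{ac}^2d_{ac}^2+2\eta\sum_{a\in B}|P_{ac}|\,d_{ac}\Big|\sum_{b\in B}R_{ab}P_{bc}\Big|+3\sqrt\gamma\,|B|^2 .$$

We sum this over $c$ and $B\in\mathcal B_c$. For a fixed index $a$ and a fixed set $B$,
$$\sum_c\Big|\sum_{b\in B}R_{ab}P_{bc}\Big|^2\le\sum_b|R_{ab}|^2,$$
because $P$ is a projector. As $c$ varies, the cell of $\mathcal B_c$ containing $a$ takes at most $2J+2$ values. By the Cauchy–Schwarz inequality, the middle terms add up to at most $2\eta\sqrt{\mathcal E(2J+2)}\le0.003$. The first terms add up to at most $2(0.101)^2$. Thus, for every outcome of the partitions,
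$$\Sigma_1\le\tfrac18+15N^3\sqrt\gamma. \tag{12}$$

**Step 5: the other triangles.** Let $p_{abc}$ be the probability that $\mathcal B_c$ separates $a$ and $b$, and put $r_*=2^{1-J}/\eta$. Triples with $r_{abc}<r_*$ satisfy $|t_{abc}|\le r_*|R_{ab}||P_{ac}P_{bc}|$. They contribute at most $kr_*$ in total.

Now let $r=r_{abc}\ge r_*$, say $r=d_{ac}$. Take the largest $j\le J$ with $2^j\le\eta r/2$, so that $j\ge-J$. The cell of $\mathcal P_j$ containing $a$ stays at distance at least $r/2$ from $y_c$, so it is far from $c$. Hence $p_{abc}\le2\Lambda d_{ab}2^{-j}$, which gives
$$p_{abc}\le\Lambda d_{ab}\Big(\frac8{\eta r}+2^{1-J}\Big),\qquad p_{abc}\le2^{J+1}\Lambda d_{ab}.$$

We may therefore assume $d_{ab}>0$. The component of $y_c-\frac12(y_a+y_b)$ orthogonal to $y_a-y_b$ has length $\Delta_{abc}/d_{ab}$, and its parallel component has length at most $r$. By (11),
$$|t_{abc}|\le|R_{ab}|\,|P_{ac}P_{bc}|\,\frac{\Delta_{abc}}{d_{ab}}+\frac\gamma{d_{ab}}+\sqrt\gamma .$$
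Multiply by $p_{abc}$ and sum, using $\Delta_{abc}\le d_{ac}d_{bc}$ for the term with $2^{1-J}$. This gives
$$\mathbb E\,\Sigma_2\le\frac{8\Lambda}\eta\|\Theta\|_F+2^{1-J}\Lambda\mathcal E+kr_*+N^3\big(2^{J+1}\Lambda\gamma+\sqrt\gamma\big). \tag{13}$$

**Step 6: conclusion.** Combine (7), (9), (12) and (13), and bound $\|\Theta\|_F$ by Lemma B.1 and (8):
$$\frac{1-\|W\|^2}2\le\frac18+C\Lambda J^{3/2}\sqrt k\,\|W\|+C\Lambda\sqrt J\,k\,2^{-J}+Ck^{12}\big(2^J\Lambda\gamma+\sqrt\gamma\big).$$
Take $J=\lceil C_1\log k\rceil$, with $C_1$ an absolute constant so large that the third term is at most $1/16$. For $C_0$ large enough, the fourth term is also at most $1/16$. Since $\|W\|\le1$, we get
$$\tfrac14\le C\sqrt k\,\log^2k\,\|W\|,$$
with $C$ independent of $C_0$. Increasing $C_0$ if necessary, $\|W\|\ge\kappa$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

By Weyl's inequality, the $k$ largest eigenvalues of $\tilde M_2$ exceed $\sigma/2$ and the others are below $\sigma/2$. So $\|\tilde E^\star\|_{\mathrm{op}}^2\le2/\sigma$. Locally, $\tilde E^\star$ is a continuous function of $\tilde M_2$ up to an orthogonal factor on the left. That factor does not affect $\mathrm{sp}(\mathcal R(\tilde H))$, by Theorem 4.1. This proves continuity.

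Put $G=\tilde E^\star M\,\mathrm{diag}(\omega)^{1/2}$. Then
$$\|GG'-I\|_F=\|\tilde E^\star(M_2-\tilde M_2)(\tilde E^\star)'\|_F\le2\epsilon/\sigma<1 .$$
Hence $\|G\|_{\mathrm{op}}\le\sqrt2$, and the orthogonal polar factor $O$ of $G$ satisfies $\|G-O\|_F\le2\epsilon/\sigma$.

Let $\Lambda_i=\mathrm{diag}(\mu_{i,1},\dots,\mu_{i,k})$ and $D_i=O\Lambda_iO'$. We have
$$\tilde H_i-D_i=\tilde E^\star(\tilde M_{3,i}-M_{3,i})(\tilde E^\star)'+(G-O)\Lambda_iG'+O\Lambda_i(G-O)' .$$
The topics are probability vectors, so $\sum_i\Lambda_i^2\preceq I$. It follows that $\|\tilde H-D\|\le(2+\sqrt2)\,2\epsilon/\sigma\le7\epsilon/\sigma$. Theorem 4.1 and (2) finish the proof. ∎

## D Proofs for Section 6

The feasible set of the minimization in (4) is bounded, and it contains an explicit relative ball around $F_y=I/|\mathcal Y|$. The ellipsoid method therefore finds a feasible point within any $\delta$ of the optimum, in time polynomial in the input size and $\log(1/\delta)$ (Grötschel, Lovász and Schrijver, 1988).

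We move this point slightly toward the center, round all but one of the $F_y$ to a dyadic grid, and determine the last from $\sum_yF_y=I$. The bit size of the result is polynomial in the dimensions, in $\log(1/\delta)$ and in the logarithm of the magnitude of the data. It does not depend on the bit size of the data.

Rational $LDL'$ factorizations of the $F_y$ then give a frame for which all $v_av_a'$, and hence $\Psi$, are rational. Carathéodory reductions are carried out exactly by Gaussian elimination.

### D.1 Proof of Lemma 6.1

Let $D$ be a nearest commuting tuple to $X$, with joint spectrum $\{\mu_j\}$. For a subspace $U\subset\mathbb R^n$, let $X^U$, $D^U$ and $\mu_j^U$ denote orthogonal projections onto $U$ in the feature index. For a finite set $\mathcal Y\subset U$, put
$$\epsilon_U=\|X^U-D^U\|,\qquad e_U(\mathcal Y)^2=\sum_j\mathrm{dist}(\mu_j^U,\mathcal Y)^2 .$$
The matrices $Q_{D^U}(y)$ are simultaneously diagonal, so $e_U(\mathcal Y)^2=\Phi_{\mathcal Y}(D^U)$. Therefore
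$$\Big|\sqrt{\Phi_{\mathcal Y}(X^U)}-e_U(\mathcal Y)\Big|\le\epsilon_U. \tag{14}$$

The entries of $X$, viewed as vectors of $\mathbb R^n$, span a space of dimension at most $k^2$. Split it into orthogonal rational lines. Place these at the leaves of a balanced binary tree, in which each node represents the sum of its children.

At a leaf $U$, the tuple $X^U$ commutes. We take its joint spectrum as the list of labels, so that $e_U\le\epsilon_U$ by (2).

At a node $U=U_1\oplus U_2$, form all sums of a label from each child. This list has $e_U^2=e_{U_1}^2+e_{U_2}^2$. Solve (4) for $X^U$ with these labels. By Carathéodory's theorem, keep at most $k^2+1$ of them without increasing the cost. Two applications of (14) show that the reduced list satisfies
$$e_U\le\big(e_{U_1}^2+e_{U_2}^2\big)^{1/2}+2\epsilon_U .$$

Since $\epsilon_U^2=\epsilon_{U_1}^2+\epsilon_{U_2}^2$, induction gives $e_U\le(2h+1)\epsilon_U$ at height $h$. At the root, $X^U=X$ and $h=O(\log k)$, so (14) gives the claim. There are at most $2k^2$ nodes, and their numerical errors accumulate at most additively, so polynomially many bits suffice. ∎

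### D.2 Proof of Theorem 6.1

It suffices to work on $\Xi$. The map extends to $\mathcal S$ by $\mathcal R^*(H)=m\,\mathcal R^*(H/m)$, where $m$ is the maximum of 1 and the absolute values of the entries of $H$.

Write $\varphi_t=\varphi(X_t,\Psi_t)$ and $\ell_t=(\|X_t-\Psi_tX_t\|-\lambda_t)_+$, as functions on $\Xi$. Note that $\|X_t-\Psi_tX_t\|^2\le\varphi_t$. Put $\delta_t=\theta\lambda_t$, so that $\sum_{u\ge t}\delta_u=\lambda_t$.

**Invariants.** Initially $\varphi_0\le r_0^2$. We show by induction that the meshes and precisions can be chosen so that, everywhere on $\Xi$,
$$\begin{aligned}
&\text{(a)}\quad\|X_{t+1}-X_t\|\le\ell_t+\delta_t, &&\text{(b)}\quad\varphi_{t+1}\le\varphi_t-\ell_t\lambda_t+\delta_t^2,\\
&\text{(c)}\quad\sqrt{\varphi_{t+1}}\le L\,\epsilon(X_{t+1})+\delta_t,\qquad &&\text{(d)}\quad\varphi_{t+1}\le r_{t+1}^2 .
\end{aligned}$$
By (a) and (d), step $t$ has length at most $2r_t$. So $\|X_t\|\le3r_0/\theta$ throughout.

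First consider a vertex of $\mathcal T_{t+1}$, and suppose that the computations there are exact. Then (a) and (c) hold without error terms. The old frame with its old labels has cost
$$\varphi_t-\|W\|^2+(\|W\|-\ell_t)^2\le\varphi_t-\ell_t\lambda_t$$
for $X_{t+1}$, by the decomposition behind (7). These labels lie in $\mathcal Y$, so (b) holds without its error term. For (d) there are three cases.

- If $\varphi_t\le r_t^2/4$, then $\varphi_{t+1}\le r_t^2/4$.
- If $\ell_t\ge\gamma\kappa r_t/4$, then $\varphi_{t+1}\le(1-\gamma\kappa^2/16)\,r_t^2$.
- Otherwise $\|W\|\le\lambda_t+\ell_t<\kappa r_t/2<\kappa\sqrt{\varphi_t}$. Lemma 4.1 then gives $\sqrt{\varphi_{t+1}}\le\sqrt{1-\gamma}\,r_t+\ell_t\le(1-\gamma/4)\,r_t$.

In each case $\sqrt{\varphi_{t+1}}\le(1-2\theta)r_t=r_{t+1}-\theta r_t$, so (d) holds with room to spare.

Now let $H$ lie in a simplex of $\mathcal T_{t+1}$. The cost is affine in $\Psi$, so $\varphi_{t+1}(H)$ is a convex combination of the numbers $\varphi(X_{t+1}(H),\Psi_{t+1}(G))$ over the vertices $G$ of that simplex. The square root of each of these is at most
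$$\sqrt{\varphi_{t+1}(G)}+\|X_{t+1}(H)-X_{t+1}(G)\| .$$
The quantities $\varphi_t$ and $\ell_t$, and the exact step of line 2, are Lipschitz functions of $(X_t,\Psi_t)$ with constants polynomial in $n$ and $k$. The function $\epsilon(\cdot)$ is 1-Lipschitz.

Hence (a)–(d) hold at $H$ provided that all numerical errors, and the oscillations of $X_t$ and $\Psi_t$ on the simplex, are at most $\min(1,\delta_t^2)/\mathrm{poly}(n,k)$. The maps $X_t$ and $\Psi_t$ are polynomially bounded and piecewise affine on $\mathcal T_t$, so their Lipschitz constants are at most $\mathrm{poly}(n,k)/h_t$. It therefore suffices to take $h_{t+1}$ to be the largest power of 2 below
$$h_t\,\min(1,\delta_t^2)/\mathrm{poly}(n,k),$$
for a sufficiently large fixed polynomial. We choose it so that the simplices of $\mathcal T_{t+1}$ also have diameter at most $\delta_t/L$.

**Convergence.** The continuous maps $X_t$ converge uniformly, with $\|\mathcal R^*-X_t\|\le2r_t/\theta$. So $\mathcal R^*$ is continuous. By (d), $\Phi(\mathcal R^*(H))=0$, so $\mathcal R^*(H)\in\mathcal C$.

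**Accuracy.** Fix $H$, and let $\sigma_t$ be the smallest simplex of $\mathcal T_t$ containing it. These simplices are nested. Let $s$ be the first $t$ such that $\ell_t(G)>0$ at some vertex $G$ of $\sigma_{t+1}$. If there is no such $t$, then $\mathcal R^*(H)=H$ and we are done.

We have $s\ge1$, because $\lambda_0=nk$ bounds the norm on $\Xi$. By line 2, $X_s$ is the identity on $\sigma_s$. Applying (c) at the vertex $G$ gives
$$\lambda_s<\sqrt{\varphi_s(G)}\le L\,\epsilon(H)+\delta_s+\delta_{s-1}\le L\,\epsilon(H)+\lambda_s/2 .$$
Thus $\lambda_s\le2L\,\epsilon(H)$. Applying (c) at $H$ gives $\sqrt{\varphi_s(H)}\le2L\,\epsilon(H)$.

Put $b_t=\varphi_t(H)+\sum_{u\ge t}\delta_u^2$. Then $b_t\le2r_t^2$ and $b_s\le8L^2\epsilon(H)^2$. By (b),
$$\ell_t(H)\le\frac{4(b_t-b_{t+1})}{\kappa r_t}\le\frac{12}\kappa\big(\sqrt{b_t}-\sqrt{b_{t+1}}\big).$$
Summing (a) over $t\ge s$ gives
$$\|\mathcal R^*(H)-H\|\le\frac{12}\kappa\sqrt{b_s}+\lambda_s\le C\sqrt k\,\log^3k\;\epsilon(H).$$

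**Running time.** Accuracy $\delta$ is reached after $\mathrm{poly}(n,k)\log(2/\delta)$ rounds. The simplex $\sigma_t$ is found by sorting the fractional parts of the coordinates of $H/h_t$.

Every vertex of $\sigma_{t+1}$ lies in $\sigma_t$, so its data can be computed from those stored at the at most $p+1$ vertices of $\sigma_t$. In line 3 we mix only the frames with positive barycentric weight, in lexicographic order of their vertices. This makes the data a function of the vertex alone, as the definition of $X_{t+1}$ and $\Psi_{t+1}$ requires.

The number $\log(1/h_t)$ is polynomial in $n$, $k$ and $t$. The vertex values of $X_t$ are dyadic, and their bit size grows additively by a polynomial in each round. The stored frames have polynomial size, by the rounding described at the start of this appendix. So the total time is polynomial.

**The joint spectrum.** Compute $X$ within $\delta_1$ of $D=\mathcal R^*(H)$. For $m=1,\dots,nk^2$, diagonalize $\sum_im^iX_i$ to accuracy $\delta_1$. Keep the basis in which the tuple $X$ has the smallest off-diagonal part, and output the diagonal entries of $X$ in that basis.

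Let $(o_j)$ be an eigenbasis of $D$. In any orthonormal basis $(u_a)$, the squared off-diagonal norm of $D$ is
$$\tfrac12\sum_{a,j,l}(u_a'o_j)^2(u_a'o_l)^2\,|\mu_j-\mu_l|^2 .$$
The same formula holds for $\sum_im^iD_i$, with its scalar eigenvalues in place of the $\mu_j$.

Inverting a Vandermonde matrix shows that, for each $e\in\mathbb R^n$, the inequality $|\sum_im^ie_i|\ge2^{-\mathrm{poly}(n,k)}|e|$ fails for at most $n-1$ of our values of $m$. So one value works for all the differences $\mu_j-\mu_l$ at once. Its basis leaves $X$ with an off-diagonal part of norm at most $2^{\mathrm{poly}(n,k)}\delta_1$, and the selected basis does no worse. By (2), the output is within $2^{\mathrm{poly}(n,k)}\delta_1$ of $\mathrm{sp}(D)$. Taking $\delta_1=2^{-\mathrm{poly}(n,k)}\delta$ completes the proof. ∎
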